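# A Random-Radius Proof of the Local Taylor Bound for Networked MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked Markov decision process with smooth expected rewards, each agent's $Q$-function is close to a piecewise Taylor polynomial in the states of nearby agents. This is the main theorem of Chikhi, Chaoui, Ozdaglar and Amin (2026). We give a simpler proof, with the same hypotheses and constants. The normalized $Q$-function is an average of exactly local functions whose radius is geometrically distributed. Taylor's theorem in one variable, applied under this average, gives the bound: its two terms are a tail probability and a moment. No decay estimate for derivatives is needed. We also derive their finite-sample critic bound and their near-stationarity guarantee, with smaller constants.

## 1 Introduction

Networked Markov decision processes (MDPs) describe agents that share an objective and interact along the edges of a graph. Learning in them is tractable because influence travels at finite speed while rewards are discounted. As a result, an agent's $Q$-function depends exponentially weakly on distant agents (Qu et al., 2022; Lin et al., 2021). This decay underlies tabular critics, spectral critics (Ren et al., 2025; D. Wang et al., 2026) and neural critics (W. Wang et al., 2026).

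Chikhi et al. (2026), cited below as CCOA, combine locality with smoothness. Their Theorem 1, on which their analysis of the learned critic rests, bounds the error of a local Taylor representation. Its remainder is anisotropic: coordinates at graph distance $d$ are damped by $\rho^d$. Their proof, the only one we know, first establishes decay for the values of the critic and for its mixed derivatives. It transfers both to a marginalized critic, sorts the monomials of a multivariate remainder into graph shells, and sums by parts.

Our ingredients are familiar. Finite propagation is the argument behind the decay lemma of Qu et al. (2022), and CCOA use it too. Reading the discount as a geometric horizon is standard (see, e.g., Zhang et al., 2020). Writing an infinite-range object as a mixture of finite-range ones is the idea of Kalikow-type decompositions (Kalikow, 1990; Galves et al., 2013), although we use no result from that theory.

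**Our contribution.** We expand before summing over time. The expected reward at a fixed time depends only on a ball around the agent, so the ordinary isotropic Taylor estimate on that ball suffices. Averaging over a geometric radius then produces exactly the constants of CCOA. The complete proof is Appendix B.1, and Table 1 lists the steps it removes. Our Theorems 1–3 correspond to theirs. The last two are included to cover their remaining guarantees and play no part in the proof of the first.

*Table 1: Steps in the two proofs of Theorem 1.*

| Step | CCOA | This paper |
|---|---|---|
| Termwise differentiation | Proposition 1 | Kept |
| Finite propagation | Lemma F.1 | Kept, within Lemma 1 |
| Value decay and localization | Lemmas F.2, F.3 | One tail probability |
| Decay of derivatives | Lemma 1 | Not needed |
| Differentiating the marginalized critic | Lemma F.4 | Not needed |
| Graph shells and summation by parts | Lemma F.5 | Not needed |
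| Taylor remainder | Multivariate and weighted (Proposition F.1) | One variable |

## 2 Problem Setting

We use the model of CCOA. There are $N$ agents on an undirected graph with distance $d_G$ and maximum degree $\Delta$. The ball of radius $d$ around agent $i$ is $\mathcal N_i^d$. Agent $i$ has a state $s_i$ in a compact convex subset of $\mathbb R^{d_s}$ and an action $a_i$ in a compact set. A global context $z$ evolves autonomously, and agent $i$ observes $h_i(z)$. Transitions and policies factorize as

$$
P(z',s'\mid z,s,a)=P_g(z'\mid z)\prod_j P_j(s_j'\mid s_{\mathcal N_j^1},a_{\mathcal N_j^1},z),
\qquad
\pi_\theta(a\mid z,s)=\prod_j\pi_{\theta_j}\big(a_j\mid s_{\mathcal N_j^{\kappa_\pi}},h_j(z)\big).
$$

Write $x=(z,s,a)$, let $X_t=(Z_t,S_t,A_t)$ be the resulting Markov chain, and put $(P^\pi f)(x)=\mathbb E[f(X_1)\mid X_0=x]$. The rewards satisfy $|r_i(s_i,a_i)|\le R_{\max}$ and the discount is $\gamma\in(0,1)$. The expected rewards and local critics are

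$$
g_{i,t}:=(P^\pi)^t r_i,\qquad Q_i:=\sum_{t\ge0}\gamma^t g_{i,t}.
$$

Thus $|Q_i|\le Q_{\max}:=R_{\max}/(1-\gamma)$.

**Assumption 1 (Expected reward regularity).** There are an integer $q\ge2$ and a constant $\bar L<\infty$ such that, for all agents, times and policies, $g_{i,t}$ is $C^q$ in $s$ and $|\partial_s^\beta g_{i,t}|\le\bar L$ for every multi-index with $|\beta|\le q$.

Under this assumption the series for $Q_i$ converges uniformly together with its derivatives up to order $q$. Hence $Q_i$ is $C^q$ in $s$ and may be differentiated term by term. We set

$$
c:=1+\kappa_\pi,\qquad \rho:=\gamma^{1/c},\qquad L_Q:=\bar L/(1-\gamma).
$$

## 3 Taylor Centroid Critics through a Random Radius

### 3.1 Local mixtures and Taylor expansions

Call a function of $x$ *$d$-local at $i$* if it depends only on $z$ and on the states and actions in $\mathcal N_i^d$. Let $D$ be a geometric random variable with

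$$
\Pr(D\ge d)=\rho^d,\qquad d=0,1,2,\dots
$$

**Lemma 1 (Random-radius representation).** The function $f_{i,d}:=g_{i,\lfloor d/c\rfloor}$ is $d$-local at $i$, and

$$
(1-\gamma)\,Q_i=\mathbb E\,f_{i,D}. \tag{1}
$$

We now recall the Taylor Centroid critic. Fix an agent $i$, a radius $\kappa\ge0$ and an order $1\le n\le q-1$. Fix centroids $\mu_1,\dots,\mu_K$ in the global state space, and let $\mu_{k(s)}$ be the one nearest to $s$ in $L^1$. Let $v=v(s)\in\mathbb R^{Nd_s}$ equal $s-\mu_{k(s)}$ on $\mathcal N_i^\kappa$ and zero elsewhere.

Let $Y$ be a random configuration of the states and actions outside $\mathcal N_i^\kappa$, with an arbitrary fixed law. Let $\mathcal M$ be the set of multi-indices supported in $\mathcal N_i^\kappa$ with $|\beta|\le n$. The critic is

$$
\widehat Q_i(x):=\sum_{\beta\in\mathcal M}C_\beta(z,k(s),a)\,\frac{v^\beta}{\beta!},
\qquad
C_\beta(z,k,a):=\mathbb E\,\partial_s^\beta Q_i\big(z,\mu_{k,\mathcal N_i^\kappa},a_{\mathcal N_i^\kappa},Y\big). \tag{2}
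$$

**Theorem 1 (Local Taylor representation).** Define

$$
W_d:=\sup_s\|v(s)_{\mathcal N_i^d}\|_1,
\qquad
\mathcal R_p:=\rho^\kappa W_\kappa^p+(1-\rho)\sum_{d=0}^{\kappa-1}\rho^dW_d^p .
$$

Under Assumption 1,

$$
\|Q_i-\widehat Q_i\|_\infty\le\frac{2R_{\max}}{1-\gamma}\,\rho^{\kappa+1}+\frac{L_Q}{(n+1)!}\,\mathcal R_{n+1}=:\Delta_{\rm TC}.
$$

The number of state monomials in $\widehat Q_i$ is $\binom{|\mathcal N_i^\kappa|d_s+n}{n}$, which is $\Theta(|\mathcal N_i^\kappa|^n)=O(\Delta^{n\kappa})$ for fixed $n$ and $d_s$.

Lemma 1 explains the form of this bound. Since $v$ vanishes outside $\mathcal N_i^\kappa$, we have $W_d=W_\kappa$ for $d\ge\kappa$. Therefore

$$
\rho^{\kappa+1}=\Pr(D>\kappa),\qquad \mathcal R_p=\mathbb E\,W_D^p. \tag{3}
$$

The first term of $\Delta_{\rm TC}$ pays for the event that the random ball is larger than the critic's neighborhood. The second is the mean isotropic remainder on that ball.

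### 3.2 Linear critic estimation

CCOA model each $C_\beta$ as a linear function of features $\psi_i(k,h_i(z),a_{\mathcal N_i^\kappa})$ with $\|\psi_i\|\le R_\psi$. The learned critic is then $\Phi_i^\top w$, where $\Phi_i:=\psi_i\otimes(v^\beta/\beta!)_{\beta\in\mathcal M}$.

It is fitted by least-squares temporal differences (LSTD; Bradtke and Barto, 1996) on $M_c$ independent rollouts of length $T$. With $\operatorname{avg}$ denoting the average over their $M_c(T-1)$ transitions, LSTD solves $\widehat A_i\widehat w_i=\widehat b_i$, where

$$
\widehat A_i:=\operatorname{avg}\,\Phi_i(X_t)\big(\Phi_i(X_t)-\gamma\Phi_i(X_{t+1})\big)^\top,
\qquad
\widehat b_i:=\operatorname{avg}\,\Phi_i(X_t)\,r_i(X_t).
$$

Let $d_i(\beta)$ be the least $d\ge 0$ such that $\beta$ is supported in $\mathcal N_i^d$, and put

$$
\bar\varepsilon_{\rm lin}:=\max_{\beta\in\mathcal M}\rho^{-d_i(\beta)}\inf_w\|C_\beta-w^\top\psi_i\|_\infty,
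\qquad
\mathcal E_i:=\bar\varepsilon_{\rm lin}\sum_{p=0}^n\frac{\mathcal R_p}{p!},
\qquad
\mathcal G_i:=R_\psi^2\sum_{p=0}^n\frac{W_\kappa^{2p}}{p!}.
$$

**Theorem 2 (Finite-sample critic error).** Fix the policy and centroids, and let Assumption 1 hold. With probability at least $1-\delta$, every agent $i$ with $\sigma_{\min}(\widehat A_i)\ge c_{\rm LSTD}>0$ satisfies

$$
\|Q_i-\Phi_i^\top\widehat w_i\|_\infty
\le\Big(1+\frac{(1+\gamma)\mathcal G_i}{c_{\rm LSTD}}\Big)(\Delta_{\rm TC}+\mathcal E_i)
+\frac{2\gamma\,\mathcal G_i\,Q_{\max}}{c_{\rm LSTD}}\sqrt{\frac{2\log(2N/\delta)}{M_c(T-1)}}.
$$

In place of $Q_{\max}$, CCOA have the larger factor $Q_{\max}+L_Q\sum_{p=1}^n\mathcal R_p/p!+\mathcal E_i$. The saving comes from defining the sampling noise through the true critic, as Lazaric et al. (2010) do.

CCOA word their result as conditional on the event $H$ that all the matrices are well conditioned. Their proof, like ours, bounds the probability that $H$ holds and the inequality fails. For a probability conditional on $H$, replace $\delta$ in the bound by $\delta\Pr(H)$.

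## 4 Policy Optimization

The objective is $J(\theta)=\frac1N\sum_\ell\mathbb E\,Q_\ell(X_0)$, where the law of $(Z_0,S_0)$ is fixed. We adopt the policy conditions of CCOA (Section 4 and Appendix F.4). The densities are differentiable in $\theta$ and have fixed support, and differentiation passes under the action integrals. The score $\mathsf s_{i,t}$, which is $\nabla_{\theta_i}\log\pi_{\theta_i}$ evaluated at $X_t$, has norm at most $B_i$. The policy gradient theorem (Sutton et al., 1999) then states

$$
\nabla_{\theta_i}J=\frac1N\sum_{\ell=1}^N\sum_{t\ge0}\gamma^t\,\mathbb E[\mathsf s_{i,t}\,Q_\ell(X_t)]. \tag{4}
$$

At iteration $m$, suppose that the fitted critics satisfy $\|\widetilde Q_\ell-Q_\ell\|_\infty\le\Delta_Q^{(m)}$ for the policy $\pi_{\theta_m}$. Let $V_\ell$ and $\widetilde V_\ell$ be the averages of $Q_\ell$ and $\widetilde Q_\ell$ over that policy's actions, and put $I_i:=\mathcal N_i^{\kappa+\kappa_\pi}$. The estimate $\widehat g_m$ is the mean, over $M_s$ fresh independent rollouts, of the vector with blocks

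$$
\frac1N\sum_{\ell\in I_i}\sum_{t<T}\gamma^t\,\mathsf s_{i,t}\,\widehat\delta_{\ell,t},
\qquad
\widehat\delta_{\ell,t}:=r_\ell(X_t)+\gamma\widetilde V_\ell(Z_{t+1},S_{t+1})-\widetilde V_\ell(Z_t,S_t). \tag{5}
$$

The update is $\theta_{m+1}=\theta_m+\eta_m\widehat g_m$ with $\eta_m=\eta/\sqrt{m+1}$. As in CCOA, put

$$
\Gamma_T:=\sum_{t<T}\gamma^t,\qquad
\tau_i:=\frac1N\sum_{\ell\notin I_i}\rho^{d_G(i,\ell)},\qquad
\mathcal T:=\Big(\sum_iB_i^2\tau_i^2\Big)^{1/2},
$$

$$
\mathcal B:=\frac1N\Big(\sum_iB_i^2|I_i|^2\Big)^{1/2},\qquad
G_m:=2\mathcal B\,\Gamma_T\big(2Q_{\max}+(1+\gamma)\Delta_Q^{(m)}\big).
$$

**Theorem 3 (Near-stationarity).** With probability at least $1-\delta$, for all $m<M$,

$$
\|\widehat g_m-\nabla J(\theta_m)\|\le\epsilon_m:=
\frac{R_{\max}}{(1-\gamma)^2}\big(\mathcal T+\gamma^T\mathcal B\big)
+\gamma\,\Gamma_T\,\mathcal B\,\Delta_Q^{(m)}
+G_m\sqrt{\frac{2\log(2M/\delta)}{M_s}}.
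$$

On this event, if $J$ is $L_J$-smooth and $\epsilon_m\le\bar\epsilon$, $G_m\le\bar G$ for all $m<M$, then

$$
\min_{m<M}\|\nabla J(\theta_m)\|^2\le
\frac{2(Q_{\max}-J(\theta_0))}{\eta\sqrt M}+\bar\epsilon^2+\frac{L_J\eta\bar G^2(1+\log M)}{4\sqrt M}.
$$

The spatial and temporal truncation terms are half those of CCOA. Both follow from one estimate, obtained by inserting Equation 1 into Equation 4.

## 5 Conclusion and limitations

The anisotropic Taylor bound for networked MDPs is the average of isotropic bounds over a random ball. The same average controls the terms that a localized policy gradient discards. The concentration and ascent steps in Theorems 2 and 3 are standard and follow CCOA, and we retain their conditioning hypothesis for LSTD. Lemma 1 yields the explicit rate $\rho=\gamma^{1/(1+\kappa_\pi)}$. A faster rate is an additional hypothesis, which Appendix C shows how to use.

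## A Appendix

**Overview.** Appendix B.1 proves the main theorem using only elementary calculus. Appendices B.2 and B.3 prove the two learning guarantees. Appendix C covers the variants of the main theorem that CCOA discuss.

## B Proofs of the main-text results

### B.1 The local Taylor representation

**Proof of Lemma 1.** Let $f$ be $d$-local at $i$, and write $P^\pi f$ as an integral against the factorized transition and policy. The policy factors with $j\notin\mathcal N_i^d$ integrate to one. The other policy factors and $f$ involve the next state only on $\mathcal N_i^{d+\kappa_\pi}$, so the transition factors outside that ball also integrate to one. What remains involves $(s,a)$ only on $\mathcal N_i^{d+c}$. Thus $P^\pi f$ is $(d+c)$-local. Since $r_i$ is $0$-local, $g_{i,t}$ is $ct$-local, and so $f_{i,d}$ is $d$-local.

Next, $\Pr(\lfloor D/c\rfloor\ge t)=\rho^{ct}=\gamma^t$. Hence $\lfloor D/c\rfloor=t$ with probability $(1-\gamma)\gamma^t$, which gives Equation 1. $\square$

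**Proof of Theorem 1.** Fix $x=(z,s,a)$ and take $D$ and $Y$ independent. Define the random segment and the random function

$$
x_u:=\big(z,\ (\mu_{k(s)}+uv)_{\mathcal N_i^\kappa},\ a_{\mathcal N_i^\kappa},\ Y\big),
\qquad
\varphi(u):=f_{i,D}(x_u),\qquad 0\le u\le1 .
$$

The segment lies in the domain by convexity. For $p\le n+1$, the chain rule gives

$$
\varphi^{(p)}(u)=(v\cdot\nabla_s)^pf_{i,D}(x_u)=p!\sum_{|\beta|=p}\frac{v^\beta}{\beta!}\,\partial_s^\beta f_{i,D}(x_u). \tag{6}
$$

Only multi-indices supported in $\mathcal N_i^\kappa$ contribute. Differentiating Equation 1 term by term and substituting into Equation 2 therefore gives $(1-\gamma)\widehat Q_i(x)=\mathbb E\sum_{p\le n}\varphi^{(p)}(0)/p!$. Consequently,

$$
(1-\gamma)\big(Q_i-\widehat Q_i\big)(x)
=\mathbb E\big[f_{i,D}(x)-\varphi(1)\big]
+\mathbb E\Big[\varphi(1)-\sum_{p\le n}\frac{\varphi^{(p)}(0)}{p!}\Big].
$$

The first bracket is at most $2R_{\max}$ in absolute value. It vanishes when $D\le\kappa$, because $x$ and $x_1$ have the same context and agree on $\mathcal N_i^\kappa$.

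By Taylor's theorem, the second bracket is at most $\sup_u|\varphi^{(n+1)}(u)|/(n+1)!$ in absolute value. Since $f_{i,D}$ is $D$-local, only the coordinates of $v$ in $\mathcal N_i^D$ contribute to $(v\cdot\nabla_s)^{n+1}f_{i,D}$. Each partial derivative is bounded by $\bar L$, so

$$
|\varphi^{(n+1)}|\le\bar L\,\|v_{\mathcal N_i^D}\|_1^{n+1}\le\bar L\,W_D^{n+1}. \tag{7}
$$

Taking expectations,

$$
(1-\gamma)\,|Q_i-\widehat Q_i|(x)\le2R_{\max}\Pr(D>\kappa)+\frac{\bar L}{(n+1)!}\,\mathbb E\,W_D^{n+1},
$$

which is the claimed bound by Equation 3.

Finally, there are $\binom{b+n}{n}$ monomials of degree at most $n$ in $b=|\mathcal N_i^\kappa|d_s$ variables, and $|\mathcal N_i^\kappa|\le2\Delta^\kappa$ whenever $\Delta\ge1$. $\square$

### B.2 Finite-sample critic error

Here and in Appendix B.3 we use the following case of Pinelis (1994, Theorem 3.5). The average of $k$ martingale differences in a Euclidean space, each of norm at most $b$, has norm at most $b\sqrt{2\log(2/\delta)/k}$ with probability at least $1-\delta$.

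**Proof of Theorem 2.** Fix $i$ and put $e(w):=\|Q_i-\Phi_i^\top w\|_\infty$. Sums over $\beta$ run over multi-indices supported in $\mathcal N_i^\kappa$.

*Step 1: approximation.* Since $\rho^{d_i(\beta)}=\Pr(D\ge d_i(\beta))$, the multinomial theorem gives

$$
\sum_{|\beta|=p}\rho^{d_i(\beta)}\frac{|v^\beta|}{\beta!}
=\mathbb E\sum_{|\beta|=p,\ d_i(\beta)\le D}\frac{|v^\beta|}{\beta!}
=\frac{\mathbb E\|v_{\mathcal N_i^D}\|_1^p}{p!}
\le\frac{\mathcal R_p}{p!}. \tag{8}
$$

Choosing the block of $w$ for each $\beta$ separately yields $\inf_w\|\widehat Q_i-\Phi_i^\top w\|_\infty\le\mathcal E_i$. By Theorem 1, $\inf_we(w)\le\Delta_{\rm TC}+\mathcal E_i$. Also,

$$
\sum_{|\beta|=p}(v^\beta/\beta!)^2\le(\|v\|_1^p/p!)^2\le W_\kappa^{2p}/p!,
$$

so $\|\Phi_i\|^2\le\mathcal G_i$.

*Step 2: sampling.* Let

$$
\xi:=\operatorname{avg}\,\Phi_i(X_t)\big[r_i(X_t)+\gamma Q_i(X_{t+1})-Q_i(X_t)\big].
$$

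Since $Q_i=r_i+\gamma P^\pi Q_i$, the bracket equals $\gamma[Q_i(X_{t+1})-P^\pi Q_i(X_t)]$. Listed rollout by rollout in time order, the summands are therefore martingale differences of norm at most $2\gamma Q_{\max}\sqrt{\mathcal G_i}$. With probability at least $1-\delta/N$,

$$
\|\xi\|\le2\gamma Q_{\max}\sqrt{\mathcal G_i}\,\sqrt{\frac{2\log(2N/\delta)}{M_c(T-1)}}.
$$

For any $w$, the vector $\widehat A_i(\widehat w_i-w)=\widehat b_i-\widehat A_iw$ is the expression for $\xi$ with $\Phi_i^\top w$ in place of $Q_i$. Its norm is thus at most $\|\xi\|+(1+\gamma)\sqrt{\mathcal G_i}\,e(w)$. When $\sigma_{\min}(\widehat A_i)\ge c_{\rm LSTD}$, it follows that

$$
e(\widehat w_i)\le e(w)+\sqrt{\mathcal G_i}\,\|\widehat w_i-w\|
\le\Big(1+\frac{(1+\gamma)\mathcal G_i}{c_{\rm LSTD}}\Big)e(w)+\frac{\sqrt{\mathcal G_i}}{c_{\rm LSTD}}\|\xi\| .
$$

Take the infimum over $w$ and a union bound over the agents. $\square$

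### B.3 Policy optimization

**Proof of Theorem 3.** In Steps 1 and 2, fix $m$ and condition on everything that precedes its actor rollouts.

*Step 1: bias.* The policy is a product, so $\mathsf s_{i,t}$ has mean zero given $Z_t$, $S_t$ and the other agents' current actions. Hence $\mathbb E[\mathsf s_{i,t}F(X_t)]=0$ for every bounded $F$ that does not depend on $a_i$. This applies to $F=f_{\ell,d}$ whenever $d<d_G(i,\ell)$. Equation 1 then gives

$$
\big\|\mathbb E[\mathsf s_{i,t}Q_\ell(X_t)]\big\|\le B_iQ_{\max}\Pr\big(D\ge d_G(i,\ell)\big)=B_iQ_{\max}\,\rho^{d_G(i,\ell)}. \tag{9}
$$

Equation 5 omits the terms of Equation 4 with $\ell\notin I_i$, and those with $\ell\in I_i$ and $t\ge T$. By Equation 9, their total has norm at most

$$
\frac{B_iQ_{\max}}{1-\gamma}\Big(\tau_i+\gamma^T\frac{|I_i|}{N}\Big).
$$

In a retained term, $\widetilde V_\ell(Z_t,S_t)$ contributes zero because it does not depend on $a_i$. Moreover, $Q_\ell(X_t)=\mathbb E[r_\ell(X_t)+\gamma V_\ell(Z_{t+1},S_{t+1})\mid X_t]$. Therefore

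$$
\big\|\mathbb E[\mathsf s_{i,t}(\widehat\delta_{\ell,t}-Q_\ell(X_t))]\big\|
=\gamma\big\|\mathbb E[\mathsf s_{i,t}(\widetilde V_\ell-V_\ell)(Z_{t+1},S_{t+1})]\big\|
\le\gamma B_i\Delta_Q^{(m)}.
$$

The retained terms thus contribute a bias of at most $\gamma\Gamma_TB_i|I_i|\Delta_Q^{(m)}/N$. Minkowski's inequality over the blocks bounds $\|\mathbb E\widehat g_m-\nabla J(\theta_m)\|$ by the first two terms of $\epsilon_m$.

*Step 2: sampling.* We have

$$
|\widehat\delta_{\ell,t}|\le R_{\max}+(1+\gamma)\big(Q_{\max}+\Delta_Q^{(m)}\big)=2Q_{\max}+(1+\gamma)\Delta_Q^{(m)}.
$$

Each rollout's vector therefore has norm at most $G_m/2$, and so does $\widehat g_m$. The centered vectors are independent and have norm at most $G_m$. Pinelis's inequality at level $\delta/M$ gives the last term of $\epsilon_m$. Removing the conditioning and taking a union bound over $m$ proves the first claim.

*Step 3: ascent.* On this event, $2\langle\nabla J(\theta_m),\widehat g_m\rangle\ge\|\nabla J(\theta_m)\|^2-\bar\epsilon^2$. Smoothness and $\|\widehat g_m\|\le\bar G/2$ give

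$$
\eta_m\big(\|\nabla J(\theta_m)\|^2-\bar\epsilon^2\big)\le2\big(J(\theta_{m+1})-J(\theta_m)\big)+\tfrac14L_J\eta_m^2\bar G^2 .
$$

Sum over $m<M$ and divide by $\sum_m\eta_m$. The second claim follows from $J\le Q_{\max}$, $\sum_m\eta_m\ge\eta\sqrt M$ and $\sum_m\eta_m^2\le\eta^2(1+\log M)$. $\square$

## C Variants of the main theorem

**Average radii.** Stopping at the first inequality of Equation 7 proves Theorem 1 pointwise, with $\mathbb E\|v(s)_{\mathcal N_i^D}\|_1^{n+1}$ in place of $\mathcal R_{n+1}$. Integrating over $s$ gives the distribution-weighted bound of CCOA (Corollary F.1).

**Summable envelopes.** Suppose that the bound in Assumption 1 is $\bar L(t)$, with $\sum_t\gamma^t\bar L(t)<\infty$. Termwise differentiation remains valid. On the event $\lfloor D/c\rfloor=t$, the function $f_{i,D}$ is $ct$-local, so Equation 7 holds with right side $\bar L(t)W_{ct}^{n+1}$. The Taylor term becomes

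$$
\frac1{(n+1)!}\sum_{t\ge0}\gamma^t\bar L(t)\,W_{ct}^{n+1},
$$

which equals the one in their Proposition E.3.

**Faster rates.** CCOA remark that a smaller $\rho$ may be used when their decay estimates hold at that rate. Those estimates are:

- (a) $|\partial_s^\beta Q_i|\le L_Q\rho^{d_i(\beta)}$ for $|\beta|\le n+1$.
- (b) $|Q_i(x)-Q_i(x')|\le2Q_{\max}\rho^{d+1}$ whenever $x$ and $x'$ have the same context and agree on $\mathcal N_i^d$.

Assume both, and take $\varphi(u)=Q_i(x_u)$ in Appendix B.1, so that $\widehat Q_i(x)=\mathbb E\sum_{p\le n}\varphi^{(p)}(0)/p!$. By (b), $|Q_i(x)-\varphi(1)|\le2Q_{\max}\rho^{\kappa+1}$. Equation 8 holds for every $\rho\in(0,1)$, so (a) and the chain rule give $|\varphi^{(n+1)}|\le L_Q\mathcal R_{n+1}$. Theorem 1 follows at the smaller rate, and the proof of Theorem 2 is unchanged.

For Theorem 3 and $\ell\ne i$, subtract from $Q_\ell$ its value with $a_i$ frozen at a fixed action. Then (b) gives Equation 9 with an extra factor of $2$. Using this for $\ell\notin I_i$, and the bound $B_iQ_{\max}$ otherwise, recovers the constant of CCOA in front of $\mathcal T$ and leaves the other terms unchanged.
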